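# Rough Priors and Minimax Learning of Treatment Sets under Voluntary Participation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian policy maker meets randomly sampled subjects and sees outcomes only for those she treats. The subjects who benefit lie below an unknown boundary, a function of $d\geq1$ characteristics, and the treatment effect is bounded away from zero on each side. For Hölder boundaries of exponent $\alpha\leq1$, and a simple multiscale prior matched to that class, we show that the myopic policy has regret $O(T^{d/(d+\alpha)})$ at every boundary in the class. So does the optimal policy for each discount factor. No policy has a smaller order of worst-case regret, even if it sees the outcomes of the untreated. When regret is averaged over a prior satisfying matching smoothness and roughness conditions, the same conclusion holds up to logarithms for every $\alpha>0$. This covers Matérn priors and small random perturbations of any prior on uniformly Lipschitz concave boundaries, provided boundaries stay within the range of the data. *Journal of Economic Literature* Classification Numbers: C11, C14, C44, D83

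Keywords: Experimentation, Greedy Policies, Treatment Choice, Minimax Regret, Affiliation.

## 1. INTRODUCTION

This paper asks how much is lost when the subjects of a policy decide for themselves whether to be treated. Each subject sees the public record and accepts treatment if it is more likely to help than to harm. Nobody experiments for the sake of later subjects. We show that, with a suitably rough prior, the regret from this arrangement has the smallest order that any experiment can achieve, even though the set of beneficiaries is infinite-dimensional.

The question comes from Cripps (2016). In his model the subjects who benefit, the *treatment set*, form a polytope with a bounded number of faces. He argues that a Bayesian policy maker eventually learns this set whatever her discount factor, because random sampling keeps bringing her marginal subjects. His conclusion holds for almost every polytope under the prior and comes with no rate. The literature on treatment choice (Manski (2004), Kitagawa and Tetenov (2018)) holds randomised trials to a higher standard: small regret in every state of the world. We hold voluntary participation to that standard, on a class of sets that contains all of Cripps's polytopes at once.

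Our treatment sets are the regions below the graphs of functions of $d$ variables. The subjects' characteristics have a density bounded above and below, and the size of the treatment effect is at least the value $\beta>0$ that the policy maker assumes. There are two results.

The first, Theorems 1–3, concerns boundaries that are bounded away from zero and Hölder with exponent $\alpha\leq1$. The prior is a sum of independent uniform adjustments on finer and finer grids. It depends on the Hölder class but not on the horizon. Regret is then at most $CT^{d/(d+\alpha)}$ for every boundary in the class, and no policy improves on this order. There is no logarithmic gap.

The second, Theorem 4, allows any $\alpha>0$ and a wide class of priors. It shows that regret averaged over the prior is within a power of $\log T$ of the best possible. For $\alpha>1$ we do not prove the faster rate at every individual boundary, and we do not treat adaptation to unknown $\alpha$.

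The intuition has two parts. A rough prior always contains detail that is too fine for the data to have reached. The policy maker is therefore unsure about a thin layer of subjects whom she is nevertheless willing to treat, whatever outcomes she has seen. If the true boundary is well above this layer over some region, the layer produces too many successes and her beliefs move up. Larger errors extend over larger regions, so they are corrected sooner.

When the truth is not drawn from the prior, that argument is not enough. Evidence from one part of the boundary might keep pulling beliefs down in another. To deal with this we introduce a fictitious observer who is told that the boundary lies under a ceiling, placed just below the truth. The prior is affiliated, so the observer is always more pessimistic than the policy maker. Every subject whose outcome matters to him is truly a beneficiary, so on average all his news is good. His beliefs obey supermartingale inequalities under the true distribution, and they provide a lower bound for hers.

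Incomplete learning is the usual outcome in discounted or myopic bandit problems (Rothschild (1974), Banihashem, Hajiaghayi, Shin, and Slivkins (2023)). Covariates can overturn this, as Woodroofe (1979) first showed. Near-optimal rates for myopic, or greedy, policies are known for parametric rewards with diverse covariates: see Kannan et al. (2018), Bastani, Bayati, and Khosravi (2021) and Raghavan et al. (2023). Slivkins, Xu, and Zuo (2025) characterise when a greedy least-squares rule succeeds on finite reward classes. They find that it fails in almost all instances of a discretised Lipschitz contextual bandit, and suggest that success appears to need a parametric structure. The optimal policies for nonparametric bandits in Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) explore deliberately. We know of no earlier minimax guarantee for a myopic Bayesian rule on an infinite-dimensional class of treatment sets.

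The rates themselves are the classical ones for estimating a boundary from a complete sample (Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995)). Li and Ghosal (2017) study posterior contraction in that setting. What is new is that these rates survive when subjects select themselves into the sample.

Several of our tools are borrowed. That marginal subjects test the hypothesis of a larger treatment set is Cripps's idea. The bound on over-treatment is the standard argument for Bayesian prediction (Barron (1998)). Frick, Iijima, and Ishii (2023) use powers of likelihood ratios as supermartingales under misspecification. Comparison with a wall through the FKG inequality is familiar from the theory of random interfaces (Velenik (2006)).

Section 2 sets out the model and the multiscale prior. Section 3 describes the policies we cover. Section 4 proves the first result, dealing in turn with the subjects who are harmed and those who benefit. Section 5 proves the second result.

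### 1.1. An Example with an Atom in the Prior

Some condition on the prior is needed. Let each subject have a score $z\in[0,1]$, and suppose that all those with $z\leq1/2$ are known to benefit. With probability $2/3$ nobody else does. With probability $1/3$ the boundary is drawn from some distribution, as rich as we like, on boundaries above $1/2$.

A subject with $z>1/2$ has at most a one-third chance of benefiting, and declines treatment. The outcomes of the other subjects carry no information. Beliefs never move, and regret grows linearly whenever the boundary is above $1/2$. This prior has no marginal subjects. The priors below have them at every scale.

## 2. MODEL

In each period $t=0,1,\dots$ a subject arrives with characteristics
$$x_t=(u_t,z_t)\in U\times[0,1],\qquad U=[0,1)^d,\quad d\geq1 .$$
Subjects are drawn independently from a density with values in $[1/\kappa,\kappa]$. A *boundary* is a measurable function $g:U\to[0,\infty)$, and its treatment set is $\{(u,z):z\leq g(u)\}$.

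An untreated subject has utility zero and reveals nothing. A treated subject has an observed utility $y_t\in\{-1,+1\}$. The policy maker believes that $y_t$ has mean $\beta$ in the treatment set and mean $-\beta$ outside it, where $0<\beta<1$. If she gives probability $\pi$ to the subject being in the set, her forecast is
$$p_\pi(y):=\tfrac12\big(1+\beta(2\pi-1)y\big).$$

Her prior on boundaries is $\mu$. The history before $x_t$ arrives is $\mathcal F_t$, and her posterior given $\mathcal F_t$ is $\mu_t$. We write
$$\pi_t(u,z):=\mu_t\big(g(u)\geq z\big).$$
A policy chooses, possibly at random, whether to treat $x_t$ given $\mathcal F_t$.

The truth need not conform to her model. It is described by a boundary $g^*$ and a response $\tau(x)$, the mean utility of treating $x$, with
$$\tau(u,z)\geq\beta\ \text{ if } z\leq g^*(u),\qquad \tau(u,z)\leq-\beta\ \text{ if } z>g^*(u). \tag{1}$$
A *mistake* is treating a subject outside the true treatment set, or not treating one inside it. Let $e_t$ be the probability of a mistake in period $t$. The *regret* $R_T$ is the expected utility lost in the first $T$ periods, relative to knowing $g^*$. By (1),
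$$\beta\sum_{t<T}e_t\ \leq\ R_T\ \leq\ \sum_{t<T}e_t .$$

For $0<\alpha\leq1$, $H>0$ and $0<\phi<1$, let $\mathcal G=\mathcal G(\alpha,H,\phi)$ be the class of boundaries $g^*:U\to[\phi,1]$ with
$$|g^*(u)-g^*(u')|\leq H\|u-u'\|_\infty^\alpha .$$

Cripps's treatment sets are convex subsets of a ball in $\mathbb R^n$ that contain a known smaller ball. For $n\geq2$ they take the present form in polar coordinates, with $u$ the direction, $z$ the rescaled radius and $d=n-1$. All such sets lie in one class $\mathcal G(1,H,\phi)$.[^1]

[^1]: Directions are indexed by the $2n$ faces of a cube, and $z=0$ is placed at half the radius of the known ball. The proofs are unchanged when $U$ consists of finitely many cubes. They use only the bounds on the density, so they are also unaffected by arrivals from the omitted central ball, who are known to benefit.

We write $\mathcal D_j$ for the partition of $U$ into half-open dyadic cubes of side $2^{-j}$. The cube in $\mathcal D_j$ containing $u$ is $Q_j(u)$, and $|Q|$ is the volume of $Q$. The letters $C$ and $c$ denote positive constants that may change from line to line. In Section 4 they depend only on $d,\kappa,\beta,\alpha,H,\phi$ and the number $q$ introduced in Section 3.

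### 2.1. Example: The Dyadic Prior

Given the class $\mathcal G$, put
$$a_j:=4H2^{-\alpha j},\qquad b_j:=\sum_{i>j}a_i .$$
Since $\alpha\leq1$, we have $a_{j+1}\geq a_j/2$ and $b_j\geq a_j$. Let $j_0\geq 0$ be the least integer with $b_{j_0}\leq\phi/4$. We call the cubes in $\mathcal D_{j_0}$ *roots*.

Each root $Q$ has a threshold $X_Q$, uniform on $[\phi/2,2]$. Each smaller dyadic cube $Q$ has an adjustment $\xi_Q$, uniform on $[-1,1]$. All these variables are independent. The *dyadic prior* is the law of
$$g(u)=X_{Q_{j_0}(u)}+\sum_{j>j_0}a_j\,\xi_{Q_j(u)} . \tag{2}$$
For $Q\in\mathcal D_j$, let $X_Q$ be the value on $Q$ of this sum stopped at level $j$. Then $g>0$, and $|g-X_Q|\leq b_j$ on $Q$.

## 3. THE POLICY MAKER'S TREATMENT RULE

Our proofs use very little about behaviour. Subjects who are nearly sure to benefit must be treated, and subjects who are nearly sure to be harmed must not be.

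**DEFINITION 1:** *Let $0<q\leq1/2$. A policy is $q$-myopic if it treats $x_t$ whenever $\pi_t(x_t)>1-q$, and does not treat $x_t$ whenever $\pi_t(x_t)<q$.*

Voluntary participation by risk-neutral subjects is the case $q=1/2$. Smaller values of $q$ allow subjects with different attitudes to risk. They also allow a patient policy maker, because there is little to learn from a subject who almost surely will not benefit.

**LEMMA 1:** *For any prior and any $\delta\in[0,1)$, there is a policy that maximises the policy maker's expectation of $(1-\delta)\sum_t\delta^ty_t$. Every such policy is almost surely $q$-myopic with $q=(1-\delta)/2$. (When $\delta=0$ we require optimality in each period.)*

The proof is in the Appendix. Since $\beta<1$, the true law of a finite history is absolutely continuous with respect to the policy maker's law. The lemma therefore holds almost surely under the truth as well.

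## 4. LEARNING EVERY TREATMENT SET

This section proves the minimax result for the dyadic prior. We begin with two properties of updating that hold for any prior.

### 4.1. Two Properties of Bayesian Updating

The first property compares two forecasts when the truth is at, or beyond, one of them.

**LEMMA 2:** *Let $y\in\{-1,+1\}$ have mean $\tau$, and suppose $\big(\tau-\beta(2\pi-1)\big)(\pi-\pi')\geq0$. Then*
$$\mathbb E\,\frac{p_{\pi'}(y)}{p_\pi(y)}\leq1,\qquad \mathbb E\sqrt{\frac{p_{\pi'}(y)}{p_\pi(y)}}\leq1-\frac{\beta^2}{2}(\pi-\pi')^2 .$$

*Proof.* Suppose first that $\tau=\beta(2\pi-1)$. The first expectation is one. The second is the Hellinger affinity of two laws at total variation distance $\beta|\pi-\pi'|$, so it is at most $(1-\beta^2(\pi-\pi')^2)^{1/2}$. In general both expectations are affine in $\tau$, with slopes that have the sign of $\pi'-\pi$. □

Let $\nu$ be any prior, not necessarily the policy maker's, and let $\nu_t$ be its update using her likelihood. For an event $A$ with $\nu(A)>0$, write
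$$\pi^A_t(u,z):=\nu_t\big(g(u)\geq z\mid A\big).$$
The sure event is denoted by $\Theta$.

Consider a law for the history under which subjects are sampled as in Section 2 and treating $x$ has conditional mean $\tau_t(x)$. We say that *the data favour $A$ against $B$* if, for all $t$ and almost all $x$,
$$\big(\tau_t(x)-\beta(2\pi^A_t(x)-1)\big)\big(\pi^A_t(x)-\pi^B_t(x)\big)\geq0 . \tag{3}$$
By Bayes' rule and Lemma 2, the ratio $\nu_t(B)/\nu_t(A)$ is then a supermartingale.

The second property concerns a high hypothesis $A$ and a low hypothesis $B$ about the boundary over a cube. If treatment stops short of $A$, the marginal subjects supply evidence for $A$. If it does not, the subjects between the two hypotheses supply evidence against $B$. One potential function captures both cases.

**LEMMA 3:** *Let $Q$ be a cube, $f\leq1$ a measurable function on $Q$, and $w>0$. Let*
$$A\subseteq\{g\geq f\text{ on }Q\},\qquad B\subseteq\{g<f-w\text{ on }Q\}$$
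*have positive $\nu$-probability. Suppose the data favour $A$ against both $B$ and $\Theta$, and that $x_t$ is treated whenever $\pi_t^\Theta(x_t)>1-q$. Let $O_t\in\mathcal F_t$ be the event that, for at least a quarter (by volume) of the points $u\in Q$,*
$$\nu_t\big(z-w\leq g(u)\leq z\big)\leq q/2\qquad\text{for all }z\leq f(u). \tag{4}$$
*Then for $s<t$, with $c_0=\beta^2q^2/(64\kappa)$,*
$$\mathbb E\big[\nu_t(B)\,\mathbf 1_{O_s\cap\dots\cap O_{t-1}}\mid\mathcal F_s\big]\leq\nu_s(A)^{-1/2}\exp\big(-c_0(t-s)\,w|Q|\big).$$

*Proof.* Let $\Phi_t:=\nu_t(B)^{1/4}\nu_t(A)^{-1/2}$. It does not change when the subject is untreated. When $x$ is treated it is multiplied by
$$\Big(\frac{p_{\pi^B}}{p_{\pi^A}}\Big)^{1/4}\Big(\frac{p_{\pi^\Theta}}{p_{\pi^A}}\Big)^{1/4}\leq\frac12\sqrt{\frac{p_{\pi^B}}{p_{\pi^A}}}+\frac12\sqrt{\frac{p_{\pi^\Theta}}{p_{\pi^A}}} .$$
By Lemma 2 this factor has expectation at most $1-\beta^2D_t(x)/4$, where
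$$D_t:=(\pi^A_t-\pi^B_t)^2+(\pi^A_t-\pi^\Theta_t)^2 .$$

Fix $u$ satisfying (4), and let $m:=\sup\{z:\nu_t(g(u)<z)<q\}$. Every subject $(u,z)$ with $z<m$ is treated, and $\nu_t(g(u)\leq m)\geq q$.

If $m>f(u)$, consider $z\in(f(u)-w,f(u))$. These scores are positive, because $g\geq0$ and $\nu(B)>0$. At each of them $\pi^A_t=1$ and $\pi^B_t=0$.

If $m\leq f(u)$, then (4) gives $\nu_t(g(u)<m-w)\geq q/2$, and in particular $m>w$. For $z\in(m-w,m)$ we have $\pi^A_t=1$ and $\pi^\Theta_t\leq1-q/2$.

In both cases there is an interval of treated scores in $[0,1]$, of length $w$, on which $D_t\geq q^2/4$. Integrating over $x_t$ gives
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\leq(1-c_0w|Q|)\,\Phi_t\qquad\text{on }O_t .$$
Iterate this, and use $\nu_t(B)\leq\Phi_t$ and $\Phi_s\leq\nu_s(A)^{-1/2}$. □

We will also use the Chernoff bound. If $W$ is binomial with mean at most $m$, then
$$\mathbb P(W\geq k)\leq(em/k)^k\qquad\text{for }k\geq m. \tag{5}$$

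### 4.2. Subjects Who Are Harmed

Over-treatment is the easier error to control. Each time it happens, the policy maker makes a poor forecast of an outcome that she then observes. A Bayesian cannot do this often if her prior gives enough weight to a neighbourhood of the truth.

**THEOREM 1:** *Let $\mu$ be the dyadic prior and let the policy be $q$-myopic. For every $g^*\in\mathcal G$, every response satisfying (1) and every $T\geq1$, the expected number of subjects outside the treatment set who are treated before period $T$ is at most $CT^{d/(d+\alpha)}$.*

*Proof.* *Step 1: Prior mass near the truth.* Fix $J\geq j_0$ and a point $u_Q$ in each dyadic cube $Q$. Let $\mathcal N$ be the event that
$$|X_Q-g^*(u_Q)|\leq a_j/8\qquad\text{for all }Q\in\mathcal D_j,\ j_0\leq j\leq J .$$
Each root meets its requirement with probability at least $c$. If the parent of $Q\in\mathcal D_j$ meets its requirement, then the parent's value is within $a_{j-1}/8+a_{j-1}/4\leq 3a_j/4$ of $g^*(u_Q)$. So $Q$ meets its own with conditional probability $1/8$. Hence $\mu(\mathcal N)\geq\exp(-C2^{dJ})$. On $\mathcal N$ we have $|g-g^*|\leq2b_J$ everywhere.

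*Step 2: Forecast errors.* Let $\pi^*$ be the indicator of the true treatment set, and put
$$Z:=\prod_{t<T,\ x_t\text{ treated}}\frac{p_{\pi_t(x_t)}(y_t)}{p_{\pi^*(x_t)}(y_t)} .$$
By (1), Lemma 2 applies with $(\pi,\pi')=(\pi^*,\pi_t)$. By Jensen's inequality, the logarithm of each factor has conditional mean at most $-\beta^2(\pi_t-\pi^*)^2$. A treated subject outside the treatment set has $\pi_t-\pi^*\geq q$. If $M$ is the number of these subjects, then
$$\beta^2q^2\,\mathbb EM\leq-\mathbb E\log Z .$$

Now $Z$ is also the prior average of the likelihood ratio of $g$ to $g^*$. So $Z\geq\mu(\mathcal N)\rho^{-W}$, where $\rho=(1+\beta)/(1-\beta)$ and $W$ counts the $t<T$ with $|z_t-g^*(u_t)|\leq2b_J$. It follows that
$$\mathbb EM\leq C\big(2^{dJ}+T2^{-\alpha J}\big).$$
Choose $2^J$ of order $T^{1/(d+\alpha)}$. □

### 4.3. Subjects Who Benefit

Under-treatment is harder, since a wrong forecast about an untreated subject is never exposed. Here we use the observer described in the Introduction. Two facts about the dyadic prior are needed, and both are proved in the Appendix.

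The first is that posteriors are affiliated, in the sense of Milgrom and Weber (1982). Call an event *upper* if it has the form $\{g(u)\geq z\}$. Call it *lower* if it has the form $\{g(u)<z\}$, or the form $\{g\leq\bar g\text{ on }Q\}$ for a root $Q$ and a bounded function $\bar g$.

**LEMMA 4:** *Take the dyadic prior, update it on any history, and condition on finitely many upper or lower events whose intersection has positive probability. Under the resulting law, two upper events have non-negative covariance, as do two lower events. An upper and a lower event have non-positive covariance.*

To define the observer, fix $g^*\in\mathcal G$ and $u^0\in U$, and write $Q_j:=Q_j(u^0)$. The *ceiling* $\bar g$ is defined on the root $Q_{j_0}$ by $\bar g(u^0)=g^*(u^0)$ and
$$\bar g(u):=g^*(u^0)-a_j/4\qquad\text{for }u\in Q_j\setminus Q_{j+1},\ j\geq j_0 .$$
The Hölder condition gives $\bar g\leq g^*$. The observer's prior, and the shortfall at $u^0$, are
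$$\nu:=\mu\big(\,\cdot\mid g\leq\bar g\text{ on }Q_{j_0}\big),\qquad Y:=g^*(u^0)-g(u^0). \tag{6}$$
Under $\nu$ we have $0\leq Y\leq1$. The second fact is that each step towards the ceiling costs only a constant factor in prior probability.

**LEMMA 5:** *The conditioning event in (6) has positive probability. There is $c>0$, independent of $g^*$ and $u^0$, such that $\nu(Y\leq2^{-\alpha}y)\geq c\,\nu(Y\leq y)$ for all $y>0$.*

The proof of the next theorem divides the first $T$ periods into stages, one for each scale. In stage $j$ the observer learns that $Y$ is at most of order $b_j$. The early stages use large cubes, so they can be short and still fail only rarely. This is why no logarithm is lost.

**THEOREM 2:** *Let $\mu$ be the dyadic prior and let the policy be $q$-myopic. Let $g^*\in\mathcal G$, and suppose $\tau(u,z)\geq\beta$ whenever $z\leq g^*(u)$. The response may be arbitrary elsewhere. Then, for every $T\geq1$,*
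$$\mathbb P\big(z_T\leq g^*(u_T)\text{ and }x_T\text{ is not treated}\big)\leq CT^{-\alpha/(d+\alpha)} .$$

*Proof.* We may assume that $T$ is large. Put
$$\eta:=q/16,\qquad\lambda:=(\eta/e)(25e)^{-1/\eta}.$$
Let $J$ be the least integer with $7\kappa Tb_J2^{-dJ}\leq\lambda$. Then $J>j_0$, and $b_J$ has order $T^{-\alpha/(d+\alpha)}$.

Fix $u^0$, and let $\nu$ and $Y$ be as in (6). With $K:=\max\{8,1/b_{j_0}\}$, define for $j_0\leq j\leq J$
$$A_j:=\{Y\leq b_j\},\qquad B_j:=\{Y>Kb_j\},\qquad f_j:=g^*(u^0)-5b_j,\qquad N_j:=2^{d(J-j)} .$$
Put $w:=qa_J/2$. Since $g$ varies by at most $2b_j$ on $Q_j$, and $w\leq b_j$,
$$A_j\subseteq\{g\geq f_j\text{ on }Q_j\},\qquad B_j\subseteq\{g<f_j-w\text{ on }Q_j\}.$$
The event $B_{j_0}$ is empty. Claims below about a $\nu$-null $B_j$ are trivial.

*Step 1: The observer is a pessimist who receives good news.* The ceiling event is lower, so Lemma 4 gives
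$$\pi_t\geq\pi_t^\Theta,\qquad\mu_t(Y>y)\leq\nu_t(Y>y). \tag{7}$$
In particular, $x_t$ is treated whenever $\pi^\Theta_t(x_t)>1-q$. For $0<y\leq y'$, and any $y''$ with $\nu(Y>y'')>0$, Lemma 4 also gives
$$\pi_t^{\{Y\leq y\}}\ \geq\ \pi_t^{\{Y\leq y'\}}\ \geq\ \pi_t^\Theta\ \geq\ \pi_t^{\{Y>y''\}} . \tag{8}$$

We claim that the true data favour each event in (8) against every event to its right. There are three kinds of subject $(u,z)$ to consider.

- If $u\notin Q_{j_0}$, all the terms in (8) are equal, because different roots are independent under $\nu_t$.
- If $u\in Q_{j_0}$ and $z>g^*(u)$, all the terms are zero, because of the ceiling.
- In the remaining case $\tau\geq\beta$, so the first factor in (3) is non-negative.

Thus (3) holds in every case. In particular, $\nu_t(B_j)$ and $\nu_t(B_{j-1}^c)/\nu_t(A_j)$ are supermartingales under the true law.

*Step 2: Few small cubes have a subject near the boundary.* Fix $j$ with $j_0<j\leq J$. The cube $Q_j$ contains $N_j$ cubes $R\in\mathcal D_J$. Say that $R$ is *hit* for $g$ if some $t<T$ has $u_t\in R$ and $|z_t-g(u_t)|\leq2a_J$. Let $\mathcal S_j$ be the event that, for every $g$ of the form (2) with $0\leq Y\leq Kb_{j-1}$, at most $\eta N_j$ of these cubes are hit. We show that
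$$\mathbb P(\mathcal S_j^c)\leq Ce^{-N_j}. \tag{9}$$

For such a $g$, record the integer $\lfloor X_Q/a_i\rfloor$ for each $Q\in\mathcal D_i$ with $Q\subseteq Q_j$ and $j\leq i\leq J$. The entry for $Q_j$ has at most $C$ possible values. Given its parent's entry, $X_Q$ lies in an interval of length $a_{i-1}+2a_i\leq4a_i$, so its entry has at most five values. There are at most $2N_j$ cubes, and hence at most $C\,25^{N_j}$ records.

Given the record, any subject who hits $R$ lies in a fixed box over $R$ of height $5a_J+2b_J\leq7b_J$. The number of subjects in these $N_j$ boxes is binomial with mean at most $\lambda N_j$. By (5), it reaches $\eta N_j$ with probability at most $(25e)^{-N_j}$. Summing over records proves (9).

*Step 3: The margin does not collapse.* Let $\Omega_j$ be the event that $\mathcal S_j$ occurs and $\nu_t(B_{j-1})\leq\eta$ for all $t\geq t_{j-1}$. The dates $t_j\leq T$ are chosen in Step 4. We show that, on $\Omega_j$ and for $t_{j-1}\leq t\leq T$, condition (4) holds with $f=f_j$ on at least half of $Q_j$.

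Take $R\in\mathcal D_J$ inside $Q_j$, and let $g_R$ be $g$ with $\xi_R$ replaced by zero. Call $R$ *free* if $g_R+a_J\leq\bar g$ on $R$, and no $s<T$ has $u_s\in R$ and $|z_s-g_R(u_s)|\leq a_J$. Whether $R$ is free does not depend on $\xi_R$. When it is free, neither the likelihood nor the ceiling event depends on $\xi_R$. Under $\nu_t$, given all the other variables, $\xi_R$ is then still uniform on $[-1,1]$.

Suppose $g(u)\leq f_j$ for some $u\in R$. Then throughout $R$,
$$g_R+a_J\leq f_j+2b_J+2a_J\leq g^*(u^0)-b_j\leq\bar g .$$
So $R$ is either free or hit. For $u\in R$ and $z\leq f_j$ it follows that
$$\nu_t\big(z-w\leq g(u)\leq z\big)\leq\frac{w}{2a_J}+\nu_t(R\text{ is hit})=\frac q4+\nu_t(R\text{ is hit}).$$
On $\Omega_j$, the average of $\nu_t(R\text{ is hit})$ over $R\subseteq Q_j$ is at most $2\eta=q/8$. It is therefore at most $q/4$ for at least half of these cubes, as required.

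*Step 4: From one scale to the next.* Put $t_{j_0}:=0$ and
$$t_j:=t_{j-1}+\big\lfloor T/(4\sqrt{N_j})\big\rfloor .$$
Then $t_J\leq T$, because $\sum_jN_j^{-1/2}<4$. Since $N_j\leq CT$, rounding down loses at most a factor of two for large $T$. The choice of $J$ now gives
$$(t_j-t_{j-1})\,w|Q_j|\geq c\sqrt{N_j}.$$

Let $r_j:=\mathbb E\,\nu_{t_j}(B_j)$, so that $r_{j_0}=0$. By (9) and the maximal inequality for non-negative supermartingales,
$$\mathbb P(\Omega_j^c)\leq r_{j-1}/\eta+Ce^{-N_j}.$$
Write $s=t_{j-1}$. Jensen's inequality, Step 1 and Lemma 5 give
$$\mathbb E\Big[\nu_s(A_j)^{-1/2}\,\mathbf 1_{\{\nu_s(B_{j-1})\leq1/2\}}\Big]\leq\Big(2\,\mathbb E\frac{\nu_s(B^c_{j-1})}{\nu_s(A_j)}\Big)^{1/2}\leq\Big(2\,\frac{\nu(Y\leq Kb_{j-1})}{\nu(Y\leq b_j)}\Big)^{1/2}\leq C .$$
By Steps 1 and 3, Lemma 3 applies to $A_j$ and $B_j$ on $Q_j$, and shows that $\mathbb E[\nu_{t_j}(B_j)\mathbf 1_{\Omega_j}]\leq Ce^{-c\sqrt{N_j}}$. Hence
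$$r_j\leq Cr_{j-1}+Ce^{-c\sqrt{N_j}} .$$
Since $N_{j-k}=2^{dk}N_j$ and $N_j\geq 1$, iteration gives
$$r_j\leq\sum_{k\geq0}C^{k+1}\exp\big(-c\,2^{dk/2}\sqrt{N_j}\big)\leq C'e^{-c\sqrt{N_j}} .$$

*Step 5: Back to the policy maker.* By Step 1, $\mathbb E\,\nu_T(B_j)\leq r_j$. Also $b_{j-1}=2^\alpha N_j^{\alpha/d}b_J$. Using (7),
$$\mathbb E\int Y^+\,d\mu_T\ \leq\ \mathbb E\int Y\,d\nu_T\ \leq\ Kb_J+\sum_{j=j_0+1}^JKb_{j-1}r_j\ \leq\ Cb_J .$$
The constant does not depend on $u^0$.

An untreated subject $(u,z)$ has $\mu_T(g(u)<z)\geq q$. The probability in the theorem is therefore at most
$$\frac\kappa q\,\mathbb E\int_U\int_0^{g^*(u)}\mu_T(g(u)<z)\,dz\,du=\frac\kappa q\int_U\mathbb E\Big[\int\big(g^*(u)-g(u)\big)^+d\mu_T\Big]du\leq Cb_J .\qquad\square$$

### 4.4. The Minimax Rate

The two halves combine to give the main result. Part (b) is the usual hypercube lower bound, included for completeness.

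**THEOREM 3:** *Let $0<\alpha\leq1$ and $T\geq1$.*

*(a) Under the dyadic prior for $\mathcal G$, every $q$-myopic policy has $R_T\leq CT^{d/(d+\alpha)}$ for all $g^*\in\mathcal G$ and all responses satisfying (1). This includes voluntary participation and the optimal policy for each discount factor.*

*(b) Every policy has $R_T\geq cT^{d/(d+\alpha)}$ for some $g^*\in\mathcal G$ with $|\tau|\equiv\beta$. This remains true if the policy is shown, after each decision, the outcome that treatment would have produced.*

*Proof.* Part (a) follows from Theorems 1 and 2 and Lemma 1.

For (b), let $\varepsilon=\min\{H,1-\phi\}$ and consider the boundaries
$$g^*(u)=\phi+\varepsilon\sum_{R\in\mathcal D_J}\zeta_R\operatorname{dist}_\infty(u,\mathbb R^d\setminus R)^\alpha,$$
where the $\zeta_R$ are independent and uniform on $\{0,1\}$. They all lie in $\mathcal G$. Each $\zeta_R$ decides the status of a region of subjects whose volume $v$ has order $2^{-(d+\alpha)J}$. Let $J\geq0$ be least with $\kappa Tv\leq1/2$.

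In each period $t<T$, with probability at least $1/2$ no earlier subject has come from a given region. A subject from that region is then misallocated with probability $1/2$. So on average over the $\zeta_R$ we have $e_t\geq2^{dJ}v/(4\kappa)\geq cT^{-\alpha/(d+\alpha)}$. Sum over $t$. □

In Cripps's setting with $n\geq2$, a single prior therefore gives regret $O(T^{(n-1)/n})$ at every convex treatment set containing the known ball. No bound on the number of faces is needed.

## 5. SMOOTHER AND CONVEX TREATMENT SETS

We now allow any $\alpha>0$ and drop affiliation. In exchange, the boundary is drawn from the prior and the policy maker's likelihood is correct, as in Cripps (2016). Throughout this section $0\leq g\leq1$, the quantities $e_t$ and $R_T$ are averaged over $\mu$, and constants may depend on $\mu$.

The first assumption says that the boundary has smoothness $\alpha$ on average. For an integer $\ell\geq0$, let $\mathcal P$ be the polynomials of degree at most $\ell$, and put[^2]
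$$\omega_j(g):=\sum_{Q\in\mathcal D_j}|Q|\,\inf_{p\in\mathcal P}\,\sup_Q|g-p| .$$

[^2]: In this section suprema and inequalities over cubes may be read up to Lebesgue-null sets, which ensures measurability. Lemma 3 is unaffected.

**ASSUMPTION 1:** *For some $\ell$, $\mathbb E\,\omega_j(g)\leq C2^{-\alpha j}$ for all $j\geq0$.*

The second says that it is not known to be much smoother. Every cube has some uncertainty of its own.

**ASSUMPTION 2:** *There are constants $C_1$ and $\gamma\geq0$ such that each $R\in\mathcal D_j$, $j\geq1$, has a subset $R^\circ$ with $|R^\circ|\geq|R|/2$, a $\sigma$-field $\mathcal I_R$ on the prior probability space, and an $\mathcal I_R$-measurable random function $g_R$, with the following properties.*

*(i) $g_R=g$ outside $R$, and $|g_R-g|\leq2^{-\alpha j}$.*

*(ii) Outside an exceptional event in $\mathcal I_R$ of probability at most $C_12^{-(2d+\alpha)j}$, each $g(u)$ with $u\in R^\circ$ has a conditional density given $\mathcal I_R$ that is bounded by $C_1j^\gamma2^{\alpha j}$.*

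Condition (3) now comes for free. Conditional on an event $A$, the data favour $A$ against everything. We use this to show that the true boundary and a draw from the posterior must come close to each other over every small cube. Smoothness then forces them to be close overall.

**THEOREM 4:** *Let $\mu$ be a prior on boundaries with values in $[0,1]$ that satisfies Assumptions 1 and 2. Every $q$-myopic policy has, for large $T$,*
$$e_T\leq CT^{-\alpha/(d+\alpha)}(\log T)^{(1+\gamma)\alpha/d}.$$
*Every policy, even one that is shown the outcomes of the untreated, has, for large $T$,*
$$e_T\geq cT^{-\alpha/(d+\alpha)}(\log T)^{-\gamma}.$$
*The Bayesian regret of a $q$-myopic policy is therefore $T^{d/(d+\alpha)}$, and is optimal, up to powers of $\log T$.*

*Proof.* Put $\eta=q/16$. Let $J$ be the least integer with $4\kappa T2^{-(d+\alpha)J}\leq\eta/e^2$, so that $J$ has order $\log T$. For a large constant $\Lambda$, choose $j<J$ so that $N:=2^{d(J-j)}$ lies between $\Lambda J^{1+\gamma}$ and $2^d\Lambda J^{1+\gamma}$. Put
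$$w:=q\,2^{-\alpha J}/(4C_1J^\gamma).$$

*Step 1: The margin.* Call $R\in\mathcal D_J$ *blocked* if its exceptional event occurs, or if some $t<T$ has $u_t\in R$ and $|z_t-g_R(u_t)|\leq2^{-\alpha J}$. Given the subjects, this is an event in $\mathcal I_R$. When $R$ is not blocked, the likelihood is determined by $g_R$, so the conditional law of $g$ given $\mathcal I_R$ has not been updated. For $t\leq T$, $u\in R^\circ$ and any $z$,
$$\mu_t\big(z-w\leq g(u)\leq z\big)\leq q/4+\mu_t(R\text{ is blocked}). \tag{10}$$

Let $\mathcal B$ be the event that some $Q\in\mathcal D_j$ contains more than $\eta N$ blocked cubes. Subjects are independent of $g$. Given $g$, the number of $t<T$ with $u_t\in Q$ and $|z_t-g(u_t)|\leq2\cdot2^{-\alpha J}$ is binomial with mean at most $\eta N/e^2$. By (5), for large $\Lambda$,
$$\mathbb P(\mathcal B)\leq C_12^{-(d+\alpha)J}+2^{dj}e^{-\eta N}\leq C/T .$$

Conditional on $x_0,\dots,x_{T-1}$, the process $\mu_t(\mathcal B)$ is a martingale. With probability at least $1-C/T$ it is at most $\eta$ for all $t\leq T$. In that case the average of $\mu_t(R\text{ is blocked})$ within each $Q\in\mathcal D_j$ is at most $q/8$, so it is at most $q/4$ for half of the cubes $R\subset Q$.

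Let $O\in\mathcal F_T$ be the event that, for all $t\leq T$ and all $Q\in\mathcal D_j$, at least a quarter of the points $u\in Q$ satisfy
$$\sup_z\,\mu_t\big(z-w\leq g(u)\leq z\big)\leq q/2 . \tag{11}$$
By (10) we have shown that $\mathbb P(O)\geq1-C/T$.

*Step 2: The lower bound.* Step 1 holds whichever outcomes are observed. Take $q=1/2$, a point $u$ satisfying (11) at date $T$, and $m$ as in the proof of Lemma 3. For $z\in(m-w,m)$ we have $1/2\leq\pi_T(u,z)\leq3/4$. Any decision about such a subject is a mistake with probability at least $1/4$. So $e_T\geq cw$ for every policy.

*Step 3: The truth and a posterior draw are not separated.* Let the policy be $q$-myopic, and draw $g'$ from $\mu_T$, independently of $g$ given $\mathcal F_T$. For each $Q\in\mathcal D_j$, fix a $w$-net, in the supremum norm on $Q$, of the polynomials in $\mathcal P$ that are bounded by $3$ on $Q$. We can do this with at most $T^C$ pairs $(Q,f)$ in all, where $C$ does not depend on $\Lambda$.

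For one such pair, let $A=\{g\geq f\text{ on }Q\}$ and $B=\{g<f-w\text{ on }Q\}$. We may assume that both have positive probability, which implies $f\leq1$. Under $\mathbb P(\,\cdot\mid A)$ the first factor in (3) is zero. Lemma 3, with $\nu=\mu$, gives
$$\mathbb P(g\in A,\ g'\in B,\ O)=\mu(A)\,\mathbb E\big[\mu_T(B)\mathbf 1_O\mid A\big]\leq e^{-c_0Tw|Q|}\leq e^{-c\Lambda J}.$$
The same bound holds with $g$ and $g'$ interchanged, since they are exchangeable given $\mathcal F_T$. Choose $\Lambda$ large. With probability at least $1-C/T$, no pair $(Q,f)$ separates $g$ and $g'$ in either order.

*Step 4: Boundaries that are not separated are close.* All norms on $\mathcal P$ are equivalent. So there is $k=k(d,\ell)$ with the following property: a polynomial with supremum norm $S$ on a cube $P\in\mathcal D_{j-k}$ has constant sign, and modulus at least $S/2$, on some $Q\in\mathcal D_j$ inside $P$.

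Let $p$ and $p'$ be best approximations to $g$ and $g'$ on $P$, with errors $\epsilon,\epsilon'\leq1/2$. Put $S=\sup_P|p-p'|$, and suppose without loss of generality that $p-p'\geq S/2$ on $Q$. Choose $f$ in the net within $w$ of $p-\epsilon-w$. On $Q$,
$$g\geq f,\qquad f-w\geq p-\epsilon-3w,\qquad g'\leq p-S/2+\epsilon' .$$
If $(Q,f)$ does not separate the boundaries, then $S\leq2(\epsilon+\epsilon'+3w)$. Hence $|g-g'|\leq3(\epsilon+\epsilon')+6w$ on $P$. Summing over $P$, and noting that $g'$ also has law $\mu$, gives
$$\mathbb E\|g-g'\|_1\leq6\,\mathbb E\,\omega_{j-k}(g)+6w+C/T\leq C2^{-\alpha j}.$$

Finally, a $q$-myopic decision about $x$ is a mistake with conditional probability at most $\pi_T(x)(1-\pi_T(x))/q$. The Lebesgue integral of $2\pi_T(1-\pi_T)$ is $\mathbb E[\|g-g'\|_1\mid\mathcal F_T]$. Thus $e_T\leq C2^{-\alpha j}=C2^{-\alpha J}N^{\alpha/d}$, which is the stated bound. □

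### 5.1. Examples

Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported inside the open unit cube, and equal to one on at least half of it. Let $\psi_R$ be its copy rescaled to the cube $R$, and take $R^\circ=\{\psi_R=1\}$. For independent $\xi_R$, uniform on $[-1,1]$, define
$$\Xi_\alpha:=\sum_{j\geq1}j^{-2}2^{-\alpha j}\sum_{R\in\mathcal D_j}\xi_R\psi_R .$$

**LEMMA 6:** *The following priors satisfy Assumptions 1 and 2. In (a) and (b), $g_0$ is independent of the $\xi_R$ and takes values in $[\phi,1-\phi]$, and $\varepsilon>0$ is sufficiently small.*

*(a) $g=g_0+\varepsilon\Xi_\alpha$, where $g_0$ has any law satisfying Assumption 1. Here $\gamma=2$.*

*(b) $g=g_0+\varepsilon(\Xi_2-C_2\|u\|_2^2)$, where $g_0$ has any law on concave functions with a common Lipschitz constant. For a suitable constant $C_2$, $g$ is concave. Here $\alpha=2$ and $\gamma=2$.*

*(c) The centred Matérn Gaussian process of smoothness $\alpha>0$, conditioned to take values in $[0,1]$. Here $\gamma=1$.*

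The proof is in the Appendix. In case (b) the treatment sets are convex sets in dimension $n=d+1$. The law of $g_0$ may have atoms, and may be one under which nothing is ever learned, as in Section 1.1. After an arbitrarily small perturbation, voluntary participation has Bayesian regret $T^{(n-1)/(n+1)}$ up to logarithms, and no experiment does better by more than logarithms. The constants depend on the size of the perturbation.

## A. APPENDIX

### A.1. Proof of Lemma 1

Take the history and the current subject as the state. This is a discounted dynamic programme with a Borel state space, bounded rewards and two actions. By Blackwell (1965) an optimal policy exists and the value satisfies Bellman's equation. An optimal policy almost surely chooses a maximising action in that equation.

Let $V(\mu)$ be the value of beliefs $\mu$. It is convex, being a supremum of linear functions. Every policy earns between $-\beta$ and $\beta$ under every boundary. The gain from treating a subject who benefits with probability $\pi$ is
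$$(1-\delta)\beta(2\pi-1)+\delta I,\qquad I:=\mathbb EV(\mu')-V(\mu),$$
where $\mu'$ is the posterior after the outcome. Convexity gives $I\geq0$, so the gain is positive when $\pi>1/2$.

Let $\mu^1$ and $\mu^0$ be $\mu$ conditioned on the subject being inside and outside the treatment set. The posterior $\mu'$ is a mixture of these, with expected weight $\pi$ on $\mu^1$. Hence
$$\mathbb EV(\mu')\leq\pi\beta+(1-\pi)V(\mu^0).$$
Following the policy that is optimal for $\mu^0$ shows that $V(\mu)\geq(1-\pi)V(\mu^0)-\pi\beta$. So $I\leq2\pi\beta$, and the gain is at most $\beta(2\pi-(1-\delta))$. This is negative when $\pi<(1-\delta)/2$. □

### A.2. Proof of Lemma 4

We use the FKG inequality (Fortuin, Kasteleyn, and Ginibre (1971)) in the form given by Karlin and Rinott (1980). If a probability density $F$ on $\mathbb R^k$ satisfies
$$F(X\vee X')F(X\wedge X')\geq F(X)F(X')\qquad\text{for all }X,X',$$
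then any two bounded increasing functions have non-negative covariance. The displayed condition is preserved under products. It holds for non-negative functions of one coordinate, and for indicators of sets closed under $\vee$ and $\wedge$.

Let $g^m$ be the sum (2) stopped at level $m$. Replace $g$ by $g^m$ in the likelihood and in all the events. Use as coordinates the $X_Q$ for cubes of levels $j_0,\dots,m$.

The prior density is proportional to a product of functions of single root values and indicators of sets $\{|X_Q-X_{\text{parent of }Q}|\leq a_j\}$. These sets are closed under $\vee$ and $\wedge$. Each factor of the likelihood depends on one coordinate. The indicator of each upper or lower event is a product of functions of one coordinate. The FKG inequality therefore applies. Upper events are increasing and lower events are decreasing, so the lemma holds for $g^m$.

As $m\to\infty$, $g^m\to g$ uniformly. The variables $g(u)$ and $\sup_Q(g-\bar g)$ have no atoms, because each contains an independent uniform root value as a summand. So the likelihood and the indicators converge $\mu$-almost surely, and bounded convergence completes the proof. □

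### A.3. Proof of Lemma 5

Define
$$S:=\max\Big\{0,\ \sup_{j\geq j_0}\ \sup_{u\in Q_j\setminus Q_{j+1}}\big(g(u)-g(u^0)+a_j/4\big)\Big\}.$$
The ceiling event is $\{Y\geq S\}$. The variable $S$ is bounded and depends only on the adjustments. Its law does not depend on $u^0$, since the subtrees of any cube are exchangeable.

Let $S'$ be the same expression with the supremum over $j\geq j_0+1$. It depends only on the adjustments of cubes strictly inside $Q_{j_0+1}$. By self-similarity it has the law of $2^{-\alpha}S$.

Write $a=a_{j_0+1}$ and $b=b_{j_0+1}$. Let $\mathcal V$ be the event that $\xi_{Q_{j_0+1}}\geq1/2$ and that every other child $R$ of $Q_{j_0}$ satisfies
$$\xi_R\leq-1/2,\qquad\sup_{u\in R}\sum_{j>j_0+1}a_j\xi_{Q_j(u)}\leq-b+a/2 .$$
This event is independent of $S'$. It has a fixed probability $c_1>0$, since the last requirement is met whenever finitely many adjustments are close enough to $-1$. On $\mathcal V$, every $u\in Q_{j_0}\setminus Q_{j_0+1}$ has
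$$g(u)-g(u^0)\leq-a/2\leq-a_{j_0}/4 .$$
So $S=S'$ on $\mathcal V$, and
$$\mu(S\leq2^{-\alpha}s)\geq c_1\,\mu(S\leq s)\qquad\text{for all }s>0. \tag{A.1}$$
As $S$ is bounded, it follows that $\mu(S\leq s)>0$ for all $s>0$.

Given the adjustments, $Y$ is uniform on an interval of length $2-\phi/2$. This interval contains $[0,\phi/4]$, because $\phi\leq g^*(u^0)\leq1$ and $b_{j_0}\leq\phi/4$. For $0<y\leq\phi/4$, therefore,
$$\mu(S\leq Y\leq y)=\frac1{2-\phi/2}\int_0^y\mu(S\leq s)\,ds>0 .$$
A change of variable and (A.1) give $\nu(Y\leq2^{-\alpha}y)\geq2^{-\alpha}c_1\nu(Y\leq y)$ for these $y$. For larger $y$,
$$\nu(Y\leq2^{-\alpha}y)\geq\mu(S\leq Y\leq2^{-\alpha}\phi/4),$$
which is a positive constant. □

### A.4. Proof of Lemma 6

(a) For small $\varepsilon$, $g$ takes values in $[0,1]$. Let $\mathcal I_R$ be generated by $g_0$ and all adjustments other than $\xi_R$, and let $g_R$ be $g$ with $\xi_R=0$. Assumption 2 holds with $\gamma=2$ and no exceptional event.

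Increase $\ell$ if necessary so that $\ell+1\geq\alpha$. By Taylor's theorem, level $i\leq j$ of $\Xi_\alpha$ contributes at most
$$Ci^{-2}2^{-\alpha i}2^{-(\ell+1)(j-i)}\leq Ci^{-2}2^{-\alpha j}$$
to $\omega_j$. The levels $i>j$ together contribute at most $C2^{-\alpha j}$. Since $\omega_j$ is subadditive, Assumption 1 follows.

(b) The Hessian of $\Xi_2$ is bounded by $C\sum_jj^{-2}$. So for large $C_2$ the function $g$ is concave, with a bounded Lipschitz constant. Assumption 2 holds as in (a).

For Assumption 1 take $\ell=1$. Let $Q$ have side $s=2^{-j}$ and centre $o$, and let $p\geq g$ be a supporting affine function at $o$. The function $p-g$ is convex and non-negative, so its maximum on $Q$ is at most its sum over the vertices. That sum equals the sum of $2g(o)-g(v)-g(v')$ over the main diagonals $[v,v']$ of $Q$.

The diagonals in a given direction lie along at most $ds^{1-d}$ lines. Along each line the increments of $g$ are decreasing and bounded by $Cs$, so these second differences sum to at most $Cs$. Therefore $\omega_j(g)\leq Cs^d\,s^{1-d}\,s=Cs^2$.

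(c) The reproducing kernel Hilbert space of the Matérn process is the Sobolev space $H^{\alpha+d/2}$, with an equivalent norm (see van der Vaart and van Zanten (2011)). The event $\{0\leq g\leq1\}$ has positive probability. Conditioning on it increases probabilities, and expectations of non-negative variables, by at most a constant factor.

For Assumption 1 take $\ell\geq\alpha+d/2$. Restrict the unconditioned process to $Q\in\mathcal D_j$, subtract its $L^2(Q)$ projection on $\mathcal P$, rescale $Q$ to the unit cube, and multiply by $2^{\alpha j}$. By the Bramble–Hilbert lemma, the unit ball of the resulting Hilbert space is bounded in $H^{\alpha+d/2}$, uniformly in $Q$. The resulting covariance is thus dominated by a fixed multiple of the Matérn covariance. By Anderson's inequality, the expected supremum norm is bounded uniformly in $Q$. This gives Assumption 1.

For Assumption 2, let $R\in\mathcal D_j$. The Hilbert norm of $\psi_R$ is at most $C2^{\alpha j}$. So the unconditioned process can be written as $g=\tilde g+\zeta\psi_R$, where $\zeta$ is independent of $\tilde g$ and is centred normal with standard deviation $\sigma\geq c2^{-\alpha j}$. Given $\tilde g$, the conditioning restricts $\zeta$ to an interval. This interval has length at least $1/2$ unless $g$ varies by more than $1/2$ on $R$.

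Put $L=2^{-\alpha j}/(2j)$, and cut the interval into the fewest equal pieces of length at most $L$. Let $\mathcal I_R$ reveal $\tilde g$ and the piece containing $\zeta$. Let $g_R$ be $g$ with $\zeta$ replaced by the left endpoint of that piece.

The exceptional event is that the interval is shorter than $1/2$, or that the piece misses $[-j\sigma,j\sigma]$. By Gaussian concentration its probability is at most $Ce^{-cj^2}$. Otherwise the piece has length at least $L/2$, and the log-density of $\zeta$ varies on it by at most $(j\sigma+L)L/\sigma^2\leq C$. The conditional density of $g(u)$ for $u\in R^\circ$ is then at most $Cj2^{\alpha j}$. □
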